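# Efficiency of subspace-based estimators for convolutive mixtures of ergodic sources in unknown Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory of subspace-based estimators usually assumes independent snapshots or Gaussian sources. This paper removes both assumptions for instantaneous and convolutive mixtures whose parameter is characterized by the column spaces of a smooth, full-rank transfer matrix, with fewer sources than sensors. The sources form a stationary ergodic process with finite variance and unknown law. No mixing or higher-order moment condition is imposed. The noise is stationary Gaussian with an unknown, smooth and nonsingular spectrum. It is either spatially white or of arbitrary spatial structure; in the second case the sources must have a bounded spectral density. First, the semiparametric Cramér-Rao bound (CRB) is derived in closed form. It depends on the source law only through the source spectrum and the error spectrum of the optimal nonlinear denoiser. Then, for each noise model, we construct one estimator that asymptotically attains this bound at every source law satisfying an identifiability condition. In spatially white noise the bound lies between the deterministic and stochastic CRBs. In both models it equals the deterministic CRB for sources of zero entropy. Finally, for one source and an identifiable analytic channel in noise of arbitrary spatial structure, regular estimation at the parametric rate is possible if and only if the source is not a Gaussian process.

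**Keywords:** Subspace-based algorithm; Semiparametric Cramér-Rao bound; Convolutive mixture; Errors-in-variables; Ergodic source; Unknown noise field

## 1. Introduction

In direction of arrival estimation [1], blind channel identification [2] and errors-in-variables system identification [3], the parameter of interest is determined by the column space of a mixing matrix, and the signals are a nuisance. Two benchmarks are in common use [4]. The deterministic CRB treats the signals as unknown constants, and the stochastic CRB treats them as Gaussian.

For independent elliptical snapshots, Abeida and Delmas [1] proved that an optimally weighted subspace estimator attains the CRB. They also proved that this bound is unchanged when the density generator is unknown (see also [5]). Their estimator needs the generator, and they ask for one that is efficient without it. They point out as well that an elliptical law only approximates a sum of signal and noise. In the convolutive applications that they list, successive snapshots are moreover dependent. The underlying question is therefore how accurately the parameter of the actual mixture can be estimated when the law of the signals is unknown.

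The closest earlier answer is that of Bickel and Ritov [6], who obtained efficient estimators for a static errors-in-variables model with Gaussian errors and independent identically distributed (i.i.d.) signals; see also [7]. For dependent signals, bounds are known for Gaussian sources [8], and local asymptotic normality is known for hidden Markov models [9]. When the noise covariance is unknown, non-Gaussianity of the signal restores identifiability [10]. Cumulant methods exploit this in dynamic models [11,12], but they need nonzero cumulants of a chosen order and carry no guarantee of semiparametric efficiency.

We solve the efficiency problem for convolutive mixtures of stationary ergodic sources in Gaussian noise of unknown spectrum, under the assumptions of Section 2.1. We obtain both the bound and an estimator that attains it. To our knowledge, neither was known for general dependent non-Gaussian sources. The noise model differs from that of [1]: independent non-Gaussian noise snapshots are not covered.

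The main obstacle is that the ergodic theorem has no rate of convergence. It gives neither a central limit theorem for the likelihood nor a safe rate at which to enlarge a nonparametric estimator. We overcome this with a bound on the posterior covariance that holds for every source law (Lemma 2). Related concentration results are known on average over a perturbation of the channel [13]. The estimator also draws on conditional scores [14], denoising by Stein's unbiased risk estimate [15], the moment identity of non-Gaussian component analysis [16], and the growing windows of universal denoising [17].

Section 2 gives the model and Section 3 formulates the problem. Section 4 states the results, which are illustrated in Section 5. Section 6 concludes, and the proofs are in the Appendix.

The following notation is used. A filter $M(\omega)=\sum_jM_je^{-ij\omega}$ has real matrix coefficients and acts by $(Ma)_k=\sum_jM_ja_{k-j}$. Products, inverses and the conjugate transpose $M^H$ are taken at each frequency. We set $\|M\|_1=\sum_j|M_j|$, and $\mathcal W$ is the algebra of filters with $\sum_j(1+|j|)^2|M_j|<\infty$. By the Wiener–Lévy theorem, inversion and the positive definite square root are smooth operations in $\mathcal W$. The uncentered spectral measure of a process $a$ is $S_a$. Spectral densities refer to $d\omega/2\pi$ and are identified with the corresponding measures.

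For sequences indexed by $1,\dots,K$, we write $\bar a$ for the sample mean, $\langle a,b\rangle=K^{-1}\sum_ka_k^Tb_k$ and $\|a\|^2=\langle a,a\rangle$. If one argument is scalar, $\langle a,b\rangle$ is the vector $K^{-1}\sum_ka_kb_k$. The shift is $(\sigma^ja)_k=a_{k+j}$, and $M\circledast a$ denotes cyclic filtering, with indices modulo $K$.

## 2. Data model and subspace-based estimation

### 2.1. General semiparametric model

We observe $y_1,\dots,y_K\in\mathbb R^N$ from the process

$$y=A_\theta x+n,\tag{1}$$

where $x_k\in\mathbb R^P$ and $P<N$. The dimensions are fixed and $K\to\infty$. Put $A_\theta^\#=(A_\theta^HA_\theta)^{-1}A_\theta^H$ and $\Pi_\theta=I-A_\theta A_\theta^\#$. The subscript is omitted at the true parameter. There, $\dot A_h$ is the derivative in the direction $h$ and $\dot A_a$ is the $a$-th partial derivative.

**(A1)** The true $\theta$ is interior to a compact set $\Theta\subset\mathbb R^L$. The map $\theta'\mapsto A_{\theta'}$ is continuously differentiable from a neighborhood of $\Theta$ into $\mathcal W$, and $A_{\theta'}(\omega)$ always has rank $P$.

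**(A2)** The source $x$ is strictly stationary and ergodic, with $\mathrm E|x_0|^2<\infty$ and unknown law. The noise $n$ is independent of $x$, stationary, zero-mean and Gaussian. Its spectral density $Q\in\mathcal W$ is positive definite at every frequency. One of two models holds:

- **(W)** $Q(\omega)=q(\omega)I$, with $q$ unknown.
- **(U)** $Q$ is entirely unknown, and $x$ has zero mean and a bounded spectral density.

**(A3)** For all $\theta'\in\Theta\setminus\{\theta\}$ and $h\ne0$, the processes $\Pi_{\theta'}Ax$ and $\Pi\dot A_hx$ are nonzero in model (W), and non-Gaussian in model (U). The zero process counts as Gaussian.

The components of $x$ may be mutually dependent. Complex circular, non-circular and rectilinear sources are included by stacking real and imaginary parts, and (W) then contains circular white noise.

### 2.2. Subspace-based estimation

Define

$$\Lambda=(A^HQ^{-1}A)^{-1},\qquad B=\Lambda A^HQ^{-1},\qquad \Omega=Q^{-1}-B^H\Lambda^{-1}B.$$

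Direct multiplication gives

$$BA=I,\quad \Omega A=0,\quad BQ\Omega=0,\quad \Omega Q\Omega=\Omega,\quad AB+Q\Omega=I,\tag{2}$$

and $\Omega=\Pi(\Pi Q\Pi+I-\Pi)^{-1}\Pi$. The observation splits as $y=As+Qw$, where

$$s=By=x+\nu,\qquad \nu=Bn,\qquad w=\Omega y=\Omega n.$$

The Gaussian processes $\nu$ and $w$ have spectral densities $\Lambda$ and $\Omega$. By (2), $w$ is independent of $(x,\nu)$. So are $r=\Pi y=\Pi Qw$ and $g_a=\dot A_a^Hw$.

Subspace-based estimating equations correlate the noise subspace output with an *instrument*, that is, a process computed from $s$. More generally, let $f$ be any $P$-dimensional square-integrable process obtained from $(x,\nu)$ by a time-invariant map. Set

$$Z_K(f)_a=\sqrt K\langle g_a,f\rangle,\qquad \mathcal J(f)_{ab}=\int\operatorname{tr}\big(\dot A_a^H\Omega\dot A_b\,dS_f\big).$$

Given $(x,\nu)$, the vector $Z_K(f)$ is centered Gaussian, with covariance at most $C\|f\|^2I$. The pair $(x,n)$ is ergodic because $n$ is mixing, so this covariance converges in probability to $\mathcal J(f)$. Hence

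$$Z_K(f)\to_d\mathcal N(0,\mathcal J(f)),\tag{3}$$

jointly for finitely many $f$. The map $\mathcal J$ is additive over processes that are uncorrelated at all lags. Also, $h^T\mathcal J(f)h=0$ if and only if $\Pi\dot A_hf=0$.

## 3. Problem formulation and brief review of efficiency bounds

### 3.1. Problem formulation

A *local alternative* is a sequence of models (1) with parameter, noise spectrum and source

$$\theta+h/\sqrt K,\qquad Q+Q'/\sqrt K,\qquad (I+G/\sqrt K)\,x^{(K)}.\tag{4}$$

Here $G,Q'\in\mathcal W$, and $Q'$ is Hermitian and is a scalar multiple of $I$ in model (W). The processes $x^{(K)}$ have uniformly bounded second moments, and their laws on the times $|k|\le2K$ are contiguous to that of $x$.

An estimator is *regular* if $\sqrt K(\hat\theta-\theta)-h$ has the same limit law under all local alternatives. We seek the best limit law of a regular estimator, and an estimator that attains it without knowing $Q$ or the law of $x$.

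### 3.2. Brief review of the Hájek–Le Cam bound

We use the following classical theorem [18, Chs. 8 and 9].

**Theorem 1.** *Suppose that, under $P_{K,0}$ and for every $h$,*

$$\log(dP_{K,h}/dP_{K,0})=h^TZ_K-\tfrac12h^TJh+o_P(1),\qquad Z_K\to_d\mathcal N(0,J),$$

*with $J$ nonsingular. If $\sqrt K(\hat\theta-\theta)-h$ has the same limit law under every $P_{K,h}$, that law is the convolution of $\mathcal N(0,J^{-1})$ with a probability measure.*

## 4. Efficiency of subspace-based estimators

### 4.1. Optimal instruments

Let $\hat x_k=\mathrm E[x_k\mid y]=\mathrm E[x_k\mid s]$, where the conditioning is on the whole two-sided process. Put

$$\zeta=\Lambda^{-1}\nu,\qquad \psi=\mathrm E[\zeta\mid s],\qquad\text{so that}\qquad \hat x=s-\Lambda\psi.$$

The denoising error $x-\hat x=\mathrm E[\nu\mid s]-\nu$ has a spectral density $\mathcal E\le\Lambda$, because conditioning commutes with filtering and is an orthogonal projection.

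Define the instrument $v$ as follows.

- In model (W), $v=\hat x$.
- In model (U), $v$ is $\hat x$ minus its orthogonal projection on the closed linear span of the coordinates of all the $\psi_j$.

We write $\mathcal J=\mathcal J(v)$.

### 4.2. Semiparametric bound

Take $F=0$ in model (W), and any $P\times P$ filter $F\in\mathcal W$ in model (U). Let $P^F_{K,h}$ be the law of the observations under (4) with

$$x^{(K)}=x,\qquad G=-B\dot A_h,\qquad Q'=Q\Omega\dot A_hFA^H+AF^H\dot A_h^H\Omega Q.\tag{5}$$

**Result 1.** *Under (A1) and (A2), with $v_F=\hat x+F\psi$,*

$$\log\frac{dP^F_{K,h}}{dP^F_{K,0}}=h^TZ_K(v_F)-\frac12h^T\mathcal J(v_F)h+o_P(1).$$

Local asymptotic normality thus holds along these directions without any forgetting property of the source. Choosing the least favorable $F$ gives the bound.

**Result 2.** *Under (A1)–(A3), $\mathcal J$ is nonsingular, and the limit law of every regular estimator is the convolution of $\mathcal N(0,\mathcal J^{-1})$ with a probability measure. Moreover,*

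$$\mathcal J_{ab}=\int\operatorname{tr}\big(\dot A_a^H\Omega\dot A_b\,dH\big),\qquad H=\begin{cases}S_x-\mathcal E&\text{in (W)},\\ S_x-\mathcal E-\mathcal E(\Lambda-\mathcal E)^{-1}\mathcal E&\text{in (U)}.\end{cases}\tag{6}$$

The proof uses only the alternatives (5). The bound therefore also applies to an observer who knows the source law up to a linear filter and, in model (W), knows $q$. This is the counterpart of the equality of the parametric and semiparametric bounds in [1, Result 5]. The last term in (6) is the price of not knowing the spatial structure of the noise.

### 4.3. An efficient estimator

Enumerate all pairs $(t_i,\alpha_i)$, where $t_i=(t_{ij})_{j\in\mathbb Z}$ is a finitely supported sequence of rational vectors and $\alpha_i\in\{0,\pi/2\}$. Allowing repetitions, arrange that $t_{ij}=0$ for $|j|>i$ and $\sum_j|t_{ij}|\le i$. We use one such list in dimension $P$ and one in dimension $N$. Define the features and the centered features of a sequence $a$ by

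$$\varphi_i(a)_k=\cos\Big(\sum_jt_{ij}^Ta_{k+j}-\alpha_i\Big),\qquad \varphi_i^c(a)=\varphi_i(a)-\sum_j\overline{\partial_j\varphi_i(a)}^{\,T}\sigma^ja.$$

Here $\partial_j$ is the gradient with respect to $a_{k+j}$. On data, all shifts are cyclic. Let $d=\lceil\log K\rceil$. The estimator is computed in four steps.

*Step 1: preliminary estimate.* Let $\tilde\theta$ minimize over $\theta'\in\Theta$ the criterion

$$\|\Pi_{\theta'}\circledast y\|^2\ \text{ in (W)},\qquad \sum_{i\le d}4^{-i}\big|\langle\Pi_{\theta'}\circledast y,\varphi_i^c(y)\rangle\big|^2\ \text{ in (U)}.$$

A tilde denotes evaluation at $\tilde\theta$.

*Step 2: noise filters.* Let $\hat R$ have coefficients $\hat R_j=K^{-1}\sum_k(\tilde\Pi\circledast y)_{k+j}y_k^T$ for $|j|\le K^{1/6}$, and zero otherwise. Put $\hat\Omega=\tilde\Pi(\tilde\Pi\hat R\tilde\Pi+I-\tilde\Pi)^{-1}\tilde\Pi$ and

$$\hat B=\tilde A^\#,\quad \hat\Lambda=\frac{\operatorname{tr}\hat R}{N-P}(\tilde A^H\tilde A)^{-1}\ \text{ in (W)},\qquad \hat B=\tilde A^\#(I-\hat R^H\hat\Omega)\ \text{ in (U)}.$$

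Set $\hat s=\hat B\circledast y$.

*Step 3: instrument.* For $i\le d$, put

$$f_i=\varphi_i(\hat s),\quad m_i=\langle\hat s,f_i\rangle-\sum_j\hat\Lambda_{-j}\overline{\partial_j\varphi_i(\hat s)}\quad\text{in (W)},$$

$$f_i=\varphi_i^c(\hat s),\quad m_i=\langle\hat s,f_i\rangle\quad\text{in (U)}.$$

With $\Gamma_{il}=\langle f_i,f_l\rangle$, form the ridge regression

$$\hat v=\sum_{i,l\le d}m_i\,[(\Gamma+I/d)^{-1}]_{il}\,f_l.\tag{7}$$

*Step 4: update.* With $\hat D_a=\dot A_a(\tilde\theta)^H\hat\Omega$, set

$$\hat\theta=\tilde\theta+\hat{\mathcal J}^{-1}\big(\langle\hat D_a\circledast y,\hat v\rangle\big)_{a\le L},\qquad \hat{\mathcal J}_{ab}=\langle\hat D_a\dot A_b(\tilde\theta)\circledast\hat v,\hat v\rangle.\tag{8}$$

If an inverse does not exist, set $\hat\theta=\tilde\theta$. The following is the main result.

**Result 3.** *Under (A1)–(A3), the estimator (8) is regular and*

$$\sqrt K(\hat\theta-\theta)=\mathcal J^{-1}Z_K(v)+o_P(1)\ \to_d\ \mathcal N(0,\mathcal J^{-1}).$$

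For each noise model, one estimator with fixed tuning is therefore efficient at every admissible source law and noise spectrum. The convergence is pointwise in these nuisance parameters.

### 4.4. Comparison with the classical bounds

Let $\hat x^{\rm lin}$ be the best linear estimate of $x$ from $s$. The frequency-domain forms of the deterministic and stochastic information matrices per sample are $\mathcal J_{\rm det}=\mathcal J(x)$ and $\mathcal J_{\rm sto}=\mathcal J(\hat x^{\rm lin})$. For an instantaneous mixture of i.i.d. Gaussian sources of covariance $R_x$ in white noise, model (W) gives $H=R_xA^H(AR_xA^H+Q)^{-1}AR_x$. Then (6) reduces to the Gaussian case of [1, Eq. (45)].

**Result 4.** *Assume (A1) and (A2).*

*(i) In model (W), $\mathcal J\ge\mathcal J_{\rm sto}$, with equality if and only if $\Pi\dot A_h(\hat x-\hat x^{\rm lin})=0$ for all $h$.*

*(ii) In both models, $\mathcal J\le\mathcal J_{\rm det}$, with equality if and only if $\Pi\dot A_h(x-\hat x)=0$ for all $h$. Equality holds whenever $x$ has zero Kolmogorov–Sinai entropy.*

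The last result is a dynamic and efficient form of Reiersøl's theorem [10].

**Result 5.** *Assume (A1) and (A2) in model (U), with $P=1$ and $A_{\theta'}(\omega)$ real-analytic in $(\theta',\omega)$. Suppose that the column spaces characterize $\theta$, that is, $\Pi_{\theta'}A\not\equiv0$ for $\theta'\ne\theta$ and $\Pi\dot A_h\not\equiv0$ for $h\ne0$. Then a regular estimator exists if and only if $x$ is not a Gaussian process. In that case (8) is efficient.*

Spherically invariant noise processes [19] are covered by conditioning. If the noise is $\sqrt\tau\,n$, with one independent random scale $\tau>0$, the results hold given $\tau$ with $Q$ replaced by $\tau Q$.

## 5. Illustrations

Consider one input observed through $N\ge2$ finite impulse response channels of known maximal degree, with one coefficient normalized to one. Suppose that the true channel polynomials have no common zero, and that no member of $\Theta$ has a common zero on the unit circle. A polynomial vector of no greater degree that is proportional to $A$ at every frequency is then a constant multiple of $A$. Hence Result 5 applies. The channels can be identified efficiently in unknown Gaussian noise from any non-Gaussian ergodic input with zero mean and bounded spectral density.

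To compare source laws, take $P=1$, $A^HA\equiv1$ and true noise spectrum $Q=\lambda I$. The three sources in Table 1 are white with unit variance, so they have the same second-order statistics. For the binary source, $\hat x=\tanh(s/\lambda)$ has mean squared error $\varepsilon=1-\mathrm E\tanh(\lambda^{-1}+\lambda^{-1/2}\xi)$, with $\xi$ standard normal. The stationary Rudin–Shapiro process takes the values $\pm1$, is ergodic and has zero entropy [20].

**Table 1.** The constant $H$ for which $\mathcal J=H\mathcal J_{\rm det}$.

| Source | Model (W) | Model (U) |
|---|---|---|
| i.i.d. Gaussian | $1/(1+\lambda)$ | $0$ |
| i.i.d. uniform on $\pm1$ | $1-\varepsilon$ | $1-\varepsilon-\varepsilon^2/(\lambda-\varepsilon)$ |
| Rudin–Shapiro | $1$ | $1$ |

In the last row, (8) improves on the stochastic CRB by the factor $1+\lambda$, which is unbounded at low signal-to-noise ratio. These are asymptotic values computed from (6), not simulation results.

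## 6. Conclusion

We have determined the semiparametric bound for convolutive mixtures of ergodic sources in Gaussian noise under (A1)–(A3), and constructed an estimator that attains it. The estimator correlates the noise subspace output with a nonlinear instrument learned from the signal subspace output. Intermediate noise structures such as diagonal $Q$, independent non-Gaussian noise samples, and finite-sample performance remain to be studied.

## Appendix A

Constants $C$ may depend on the true model, but not on $K$, lags or feature indices. The symbol $\tilde O(K^{-\alpha})$ means $O_P(K^{-\alpha}\log^cK)$ for some $c$, uniformly over features $i\le d$ and lags $|j|\le d$.

Let $a$ be stationary and square-integrable, and let $M\in\mathcal W$. The difference $\epsilon=M\circledast a-Ma$ satisfies $\sum_{k=1}^K\|\epsilon_k\|_{L^2}\le C$, since lag $j$ affects at most $|j|$ indices. We call such an $\epsilon$ an *edge term*. It obeys

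$$\|\epsilon\|=O_P(K^{-1/2}),\qquad \mathrm E|\langle\epsilon,b\rangle|\le CK^{-1}\max_k\|b_k\|_{L^2}.\tag{9}$$

Likewise, $\langle Ma,b\rangle=\langle a,M^Hb\rangle+O_P(K^{-1})$ for stationary $a,b$. Features computed with cyclic and ordinary windows differ at no more than $2d$ indices. This changes the averages below by $\tilde O(K^{-1})$, so we do not distinguish them.

### A.1. Four lemmas

In the first two lemmas, $\varphi$ is either $\varphi_i$ or a coordinate of a shift of its argument. In the latter case put $i=1$.

**Lemma 1.** *Let $(b,\xi)$ be $(s,\nu)$ or $(y,n)$, and let $a=Mn$ be scalar, with $M\in\mathcal W$. Then*

$$\langle a,\varphi(b)\rangle-\sum_j\mathrm E[a_0\xi_j]^T\,\overline{\partial_j\varphi(b)}$$

*has mean zero and $L^2$ norm at most $Ci\|M\|_1K^{-1/2}$.*

*Proof.* Condition on $x$, and let $\kappa_k\in\ell^2$ represent $a_k$ as a linear form in the white noise $Q^{-1/2}n$. The expression, multiplied by $K$, is the Gaussian divergence of $u=\sum_k\varphi(b)_k\kappa_k$. A divergence has mean zero and second moment at most $\mathrm E|u|^2+\mathrm E\|\nabla u\|_{\rm HS}^2$ [21, Prop. 1.3.1]. The map $(c_k)\mapsto\sum_kc_k\kappa_k$ has norm at most $C\|M\|_1$. Finally, $\mathrm E\varphi(b)_k^2\le C$ and $|\nabla\varphi(b)_k|\le Ci$. □

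**Lemma 2.** *Let $\eta=\Lambda^{-1/2}(\nu-\mathrm E[\nu\mid s])$, and let $V$ be the conditional covariance, given $s$, of $K$ consecutive values of $\eta$. For every source law,*

$$\mathrm E\operatorname{tr}V^2\le5(PK)^{3/2}.\tag{10}$$

*If $f_1,\dots,f_K$ are conditionally independent of $\eta$ given $s$, then*

$$\mathrm E|\langle M\eta,f\rangle|\le C\|M\|_1K^{-1/8}(\mathrm E\|f\|^2)^{1/2}.\tag{11}$$

*Moreover, uniformly in $j\in\mathbb Z$,*

$$\mathrm E[\psi_j\varphi(s)_0]=\mathrm E\,\partial_j\varphi(s)_0,\qquad \mathrm E\big|\langle\sigma^j\psi,\varphi(s)\rangle-\overline{\partial_j\varphi(s)}\big|\le CiK^{-1/8}.\tag{12}$$

*Proof.* The process $\Lambda^{-1/2}s$ generates the same $\sigma$-field as $s$, and is a signal plus standard white noise. Condition on its values outside the block. Inside the block it equals $U+e$, where $e$ is standard normal in dimension $p=PK$ and independent of $U$.

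By Bayes' formula, the posterior mean $\hat U$ is a smooth function of $U+e$ with Jacobian $V$. On the block, $\eta=e-\mathrm E[e\mid s]=\hat U-U$. Gaussian integration by parts in $e$, with $U$ fixed, gives

$$\mathrm E[(|e|^2-p)|\eta|^2]=\mathrm E[e^T\nabla_e|\eta|^2]=2\mathrm E[e^TV\eta]=2\mathrm E\operatorname{tr}V^2.$$

The last step uses $\mathrm E[\eta e^T\mid s]=V$. All terms are integrable, because $\eta$ and $\operatorname{tr}V\le\mathrm E[|e|^2\mid s]$ have moments of every order. Now $\operatorname{Var}|e|^2=2p$ and $\mathrm E|\eta|^4\le16p(p+2)$, so the Cauchy–Schwarz inequality yields (10).

Given $(s,f)$, the second moment of $\langle\sigma^j\eta,f\rangle$ is at most $\|V\|_{\rm op}\|f\|^2/K$. By (10), $\mathrm E\|V\|_{\rm op}\le CK^{3/4}$. Applying Cauchy–Schwarz and summing over the coefficients of $M$ proves (11).

For (12), apply Lemma 1 to the coordinates of $\sigma^j\zeta$, using $\mathrm E[\zeta_j\nu_l^T]=\delta_{jl}I$. Then apply (11) to $\zeta-\psi=\Lambda^{-1/2}\eta$. □

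Let $\varphi_i^*(b)$ be the centered feature with expectations in place of sample means.

**Lemma 3.** *Let $b$ be $s$ or $y$, and let $M\in\mathcal W$. If $(Mb)_0$ is orthogonal to every $\varphi_i^*(b)_0$, then $Mb$ is a Gaussian process. So is its signal part, $Mx$ or $MAx$ respectively.*

*Proof.* Let $X$ be a finite linear combination of coordinates of $Mb$. By hypothesis and stationarity,

$$\mathrm E[Xe^{iY}]=i\,\mathrm E[XY]\,\mathrm Ee^{iY}$$

for every finite rational linear combination $Y$ of coordinates of $b$. By continuity in $L^2$, this also holds for $Y=tX$. The characteristic function of $X$ therefore solves $\phi'(t)=-t\,\mathrm E[X^2]\phi(t)$, so $X$ is Gaussian. Dividing by the characteristic function of the independent Gaussian noise part gives the last assertion. □

**Lemma 4.** *For an alternative (4) with $x^{(K)}=x$, the likelihood ratio of the observations is $\mathrm E[\mathcal L_K\mid y_1,\dots,y_K]$. Here $\mathcal L_K$ is uniformly integrable, $\mathrm E[\mathcal L_K\mid x]=1$, and*

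$$\log\mathcal L_K=T_0+T_1+T_2-c_K+o_P(1).$$

*The constants $c_K$ are bounded, and $T_0,T_1,T_2$ are the centered versions of*

$$\sqrt K\big\langle\zeta,(B\dot A_h+G)x+\tfrac12BQ'B^H\zeta\big\rangle,\qquad \sqrt K\big\langle w,\dot A_hx+Q'B^H\zeta\big\rangle,\qquad \tfrac12\sqrt K\langle w,Q'w\rangle.$$

*Proof.* Put $A_K=A_{\theta+h/\sqrt K}(I+G/\sqrt K)$ and $Q_K=Q+Q'/\sqrt K$. Let $\chi$ be multiplication by the indicator of $\{1,\dots,K\}$. The alternative law of the observations is obtained by replacing the white noise $e=Q^{-1/2}n$ with $e+\mathcal Ke+b$, where

$$\mathcal K=Q^{-1/2}\chi(Q_K^{1/2}-Q^{1/2}),\qquad b=Q^{-1/2}\chi(A_K-A)x.$$

The operator $\mathcal K$ has rank at most $NK$ and norm $O(K^{-1/2})$, so its Hilbert–Schmidt norm is bounded. By the ergodic theorem, $|b|^2$ converges in probability to a constant.

The transformation involves only a deterministic finite-dimensional subspace of $\ell^2$. On that subspace, the likelihood ratio given $x$ is

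$$\mathcal L_K=\det(I+\mathcal K)^{-1}\exp\big\{\tfrac12|e|^2-\tfrac12|(I+\mathcal K)^{-1}(e-b)|^2\big\}.$$

Gaussian integration gives $\mathrm E[\mathcal L_K^2\mid x]\le Ce^{C|b|^2}$. Together with $\mathrm E[\mathcal L_K\mid x]=1$, this proves uniform integrability.

Expand the inverse and the determinant. Quadratic forms containing two or more factors $\mathcal K$ have vanishing variance, as do linear forms containing both $\mathcal K$ and $b$. Therefore

$$\log\mathcal L_K=e^T(\mathcal Ke+b)-\operatorname{tr}\mathcal K-\tfrac12\big(|b|^2+\|\mathcal K\|_{\rm HS}^2+\operatorname{tr}\mathcal K^2\big)+o_P(1).$$

Up to $o_P(1)$, the first two terms together equal the centered version of

$$\sqrt K\big\langle Q^{-1}n,(\dot A_h+AG)x+\tfrac12Q'Q^{-1}n\big\rangle.$$

Substitute $Q^{-1}n=w+B^H\zeta$ and use (2). □

### A.2. Proof of Result 1

For the alternatives (5), the identities (2) give $T_0=o_P(1)$, $T_2=o_P(1)$ and

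$$T_1=h^TZ_K(x+F\zeta)+o_P(1)=X+Y+o_P(1).$$

Here $X=h^TZ_K(v_F)$ and $Y=h^TZ_K(\rho)$, with $\rho=(F\Lambda^{-1/2}-\Lambda^{1/2})\eta$. Since $\mathrm E[\rho\mid s]=0$, (3) shows that $(X,Y)$ converges to a pair of independent centered Gaussian variables. Call their variances $\alpha$ and $\beta$. Uniform integrability and $\mathrm E\mathcal L_K=1$ force $c_K\to(\alpha+\beta)/2$.

We next find the conditional law of $Y$ given $y$, by the two-copy argument used for random projections [22]. Draw $(x',\nu')$ as a conditionally independent copy of $(x,\nu)$ given $s$, independently of $w$. Define $\rho'$ and $Y'$ from this copy and the same $w$. Then $Y$ and $Y'$ are conditionally i.i.d. given $y$.

Given both copies, $(Y,Y')$ is Gaussian, and both variances tend to $\beta$. The covariance is $\langle\rho,f\rangle$, where $f$ is the image of $\rho'$ under a block Toeplitz matrix of bounded norm. It tends to zero by (11). Thus $Y$ and $Y'$ are asymptotically independent. For bounded continuous $u$, the identity $\mathrm E(\mathrm E[u(Y)\mid y])^2=\mathrm E[u(Y)u(Y')]$ now gives

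$$\mathrm E[u(Y)\mid y]\to\int u\,d\mathcal N(0,\beta)\quad\text{in }L^2.\tag{13}$$

Finite combinations of the features are dense among square-integrable functions of $s$. Replacing $v_F$ by such a combination changes $Z_K(v_F)$ by an arbitrarily small amount in $L^2$. By (9), the resulting statistic can be computed from $y_1,\dots,y_K$ up to $o_P(1)$. A diagonal argument gives a function $X'$ of these observations with $X'-X=o_P(1)$.

Let $u_m(t)=\min(e^t,m)$. Uniform integrability yields

$$\lim_{m\to\infty}\limsup_K\mathrm E\big|\mathcal L_K-e^{-(\alpha+\beta)/2}u_m(X')u_m(Y)\big|=0.$$

Condition on $y_1,\dots,y_K$, apply (13), and let $m\to\infty$. The likelihood ratio of the observations is $e^{X-\alpha/2}+o_P(1)$. □

### A.3. Proof of Result 2

Orthogonality of $\hat x$ and $x-\hat x$ gives $S_{\hat x}=S_x-\mathcal E$, which is (6) in model (W).

The process $\Lambda\psi=\mathrm E[\nu\mid s]$ has spectral density $\Lambda-\mathcal E$. Its cross-spectral densities with $s$ and $\hat x$ are $\Lambda$ and $\mathcal E$. In model (U), positivity of its joint spectrum with $s$ gives

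$$\Lambda-\mathcal E\ge\Lambda(S_x+\Lambda)^{-1}\Lambda\ge cI$$

for some $c>0$. Hence $v=\hat x-\mathcal E(\Lambda-\mathcal E)^{-1}\Lambda\psi$, and (6) follows.

Suppose $h^T\mathcal Jh=0$, so that $Mv=0$ with $M=\Pi\dot A_h$. In model (W),

$$\mathrm E|(Mx)_0|^2=\mathrm E[(Mx)_0^T(Ms)_0]=\mathrm E[(M\hat x)_0^T(Ms)_0]=0.$$

In model (U), $Ms=M(s-v)$ lies in the closed span of the $\psi_j$. By (12), this span is orthogonal to every $\varphi_i^*(s)_0$, so $Mx$ is Gaussian by Lemma 3. In both cases (A3) forces $h=0$.

In model (W), Theorem 1 and Result 1 finish the proof. In model (U), choose finite impulse response filters $F_m$ with $v_{F_m}\to v$ in $L^2$. The limit law of a regular estimator has the convolution factor $\mathcal N(0,\mathcal J(v_{F_m})^{-1})$ for every $m$. Divide the characteristic functions and let $m\to\infty$. Lévy's continuity theorem gives the factor $\mathcal N(0,\mathcal J^{-1})$. □

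### A.4. Proof of Result 3

**(a) The preliminary estimate.** We show that $\delta=\tilde\theta-\theta=O_P(K^{-1/2})$. The quotients $(\Pi_{\theta'}-\Pi)/|\theta'-\theta|$, together with the derivatives $\dot\Pi_h$ for $|h|=1$, form a compact set $\mathcal C\subset\mathcal W$. Since $\dot\Pi_hA=-\Pi\dot A_h$, (A3) says that $MAx$ is nonzero in (W), and non-Gaussian in (U), for every $M\in\mathcal C$. The sample moments used below are Lipschitz in the filter, with an $O_P(1)$ constant. The ergodic theorem therefore holds for them uniformly on compact sets of filters.

In model (W), decompose $M=\Pi_{\theta'}-\Pi$ as

$$M=\Pi M(I-\Pi)+(I-\Pi)M\Pi+M',\qquad M'=(I-\Pi)M^2(I-\Pi)-\Pi M^2\Pi.$$

Because $\operatorname{tr}M'=0$ and $Q=qI$, we have, uniformly in $\theta'$ and for some $c>0$,

$$\langle y,M'\circledast y\rangle=\mathrm E|(MAx)_0|^2+o_P(1)|\theta'-\theta|^2\ge(c-o_P(1))|\theta'-\theta|^2.$$

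The other two terms involve the sample cross-covariances of $r$ and $(I-\Pi)y=As$. By independence and (9), these have $L^1$ norm at most $CK^{-1/2}$ at every lag. Since $|M_j|\le C|\theta'-\theta|(1+|j|)^{-2}$, the two terms contribute $O_P(K^{-1/2})|\theta'-\theta|$ uniformly. Comparing the criterion at $\tilde\theta$ and $\theta$ proves the claim.

In model (U), the criterion is $|\mathcal M_K(\Pi_{\theta'})|^2$, where

$$\mathcal M_K(M)=\big(2^{-i}\langle M\circledast y,\varphi_i^c(y)\rangle\big)_{i\le d}\in\ell^2.$$

These linear maps converge uniformly on $\mathcal C$ to their population version, which has no zero on $\mathcal C$ by Lemma 3. Hence $c|\delta|\le|\mathcal M_K(\tilde\Pi-\Pi)|\le2|\mathcal M_K(\Pi)|$ with probability tending to one. Apply Lemma 1, with $a$ a coordinate of $r$, to $\varphi_i(y)$ and to the linear terms of $\varphi_i^c(y)$. The covariance terms cancel, leaving $\mathcal M_K(\Pi)=O_P(K^{-1/2})$.

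**(b) The noise filters.** Let $R=\Pi Q$. We have $\|\tilde\Pi\circledast y-r\|=O_P(K^{-1/2})$. By Lemma 1, the sample cross-covariance of $r$ and $y$ at lag $j$ estimates $R_j$ with $L^1$ error at most $CK^{-1/2}$. The omitted coefficients of $R$ have total norm $O(K^{-1/3})$, so $\|\hat R-R\|_1=O_P(K^{-1/3})$.

By (2), $B=A^\#(I-R^H\Omega)$. Inversion is locally Lipschitz, so $\hat\Omega$, $\hat B$, $\hat D_a$ and, in model (W), $\hat\Lambda$ all have error $O_P(K^{-1/3})$ in $\|\cdot\|_1$. In particular $\|\hat s-s\|=O_P(K^{-1/3})$.

**(c) The instrument.** Let $f_i^\circ$, $m_i^\circ$ and $v^\circ$ be computed as in Step 3, but from $s$ and the true $\Lambda$. They are functions of $s$ alone. The inverse in (7) has norm at most $d$. Hence the coefficients of $v^\circ$ are $\tilde O(1)$, those of $\hat v$ differ from them by $\tilde O(K^{-1/3})$, and $\|\hat v-v^\circ\|=\tilde O(K^{-1/3})$. We claim that

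$$\|v^\circ-v\|=o_P(1).\tag{14}$$

Let $\mathcal Pa$ be the output of (7) with features $f_i^\circ$ and moments $\langle a,f_i^\circ\rangle$. The singular value decomposition gives three facts:

- $\mathcal P$ and $I-\mathcal P$ are contractions.
- $\|(I-\mathcal P)\sum_ic_if_i^\circ\|\le|c|/\sqrt d$.
- Changing the moments by a vector of length $t$ changes the output by at most $t\sqrt d$.

In model (W), (12) and $v=s-\Lambda\psi$ give $m_i^\circ=\langle v,f_i^\circ\rangle+\tilde O(K^{-1/8})$. Thus $\|v^\circ-\mathcal Pv\|=o_P(1)$. Approximate $v$ in $L^2$ by a fixed finite combination of features. The ergodic theorem and the first two facts then give $\|\mathcal Pv-v\|=o_P(1)$.

In model (U), $v^\circ=\mathcal Pv+\mathcal P(s-v)$. Applying (12) to both parts of a centered feature gives $\langle\sigma^j\psi,f_i^\circ\rangle=\tilde O(K^{-1/8})$. Thus $\|\mathcal P\sigma^j\psi\|=o_P(1)$ for each fixed $j$. Since $s-v$ lies in the closed span of the $\psi_j$, approximation gives $\|\mathcal P(s-v)\|=o_P(1)$.

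Now consider the linear map

$$u\longmapsto u-\sum_j\mathrm E[u\psi_j]^Ts_j$$

on square-integrable functions of $s$. It is bounded because $\psi$ and $s$ have bounded spectral densities. It fixes the coordinates of $v_0$, and by (12) it sends $\varphi_i(s)_0$ to $\varphi_i^*(s)_0$. Hence $v$ can be approximated in $L^2$ by finite combinations of the $\varphi_i^*(s)$. For fixed $i$, the ergodic theorem gives $\|f_i^\circ-\varphi_i^*(s)\|=o_P(1)$. As before, $\|\mathcal Pv-v\|=o_P(1)$.

This proves (14), and with it $\hat{\mathcal J}\to\mathcal J$ in probability.

**(d) The estimating function.** Fix a row $D$ of $\dot A_a^H\Omega$ and the corresponding row $\hat D$ of $\hat D_a$. Put $g=Dy$ and $\hat g=\hat D\circledast y$. Using $\hat D=\hat D\tilde\Pi$ and $y=As+Q\Omega r$, we obtain

$$\hat g=g+(\hat D-D)\circledast r+z_0,\qquad \hat s=s+\Delta\circledast r+\Delta'\circledast s,$$

up to edge terms and remainders of norm $O_P(K^{-5/6})$. Here

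$$z_0=\hat D(\tilde\Pi-\Pi)\circledast y,\qquad \Delta=(\hat B-B)Q\Omega,\qquad \Delta'=(\hat B-B)A.$$

Let $\gamma_l=\mathrm E[r_lg_0]$, let $[l]$ be a residue of $l$ modulo $K$ of least absolute value, and put $b_j=\sum_l\Delta_l\gamma_{[j-l]}$. Let $\varphi$ be a feature $\varphi_i$ with $i\le d$, or a coordinate of a shift by at most $d$. We claim that

$$\langle\hat g,\varphi(\hat s)\rangle=\langle g+z_0,\varphi(s)\rangle+\sum_jb_j^T\overline{\partial_j\varphi(s)}+\tilde O(K^{-2/3}).\tag{15}$$

Expand $\varphi(\hat s)$ to first order around $s$. Both $\|\hat g-g\|$ and $\|\hat s-s\|$ are $O_P(K^{-1/3})$, and $\max_{k\le K}|g_k|=O_P(\sqrt{\log K})$. So the product of the two errors is $\tilde O(K^{-2/3})$, and so is the Taylor remainder multiplied by $g$. Edge terms are negligible by (9).

For the first-order terms, condition on $s$. If $f$ is a function of $s$, then $\langle g,f\rangle$ and $\langle\sigma^lr,f\rangle$ are centered Gaussian, with variance at most $C\|f\|^2/K$. If also $\max_k|f_k|\le d$, then $\langle gf,\sigma^lr\rangle$ is a Gaussian quadratic form with variance at most $Cd^2/K$. Its mean is $\gamma_{[l]}^T\bar f+O(d/K)$, because $|l||\gamma_l|$ is bounded.

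Gaussian polynomials of degree at most two have exponential tails on the scale of their standard deviation. All these fluctuations are therefore $\tilde O(K^{-1/2})$ simultaneously over the $K$ cyclic shifts. We may thus sum them against the random coefficients of $\hat D-D$, $\Delta$ and $\Delta'$, which gives $\tilde O(K^{-5/6})$. The means produce the sum in (15), and the claim follows.

In model (U), (15) gives $\langle\hat g,\sigma^j\hat s\rangle=\tilde O(K^{-1/3})$. The mean gradients in $f_i$ may therefore be evaluated at $s$ instead of $\hat s$, at a cost $\tilde O(K^{-2/3})$. The terms in $b_j$ then cancel. Put $z=z_0$ in this model.

In model (W),

$$\Delta=\tilde A^\#\Pi=(A^HA)^{-1}\dot A_\delta^H\Pi+o(|\delta|)\quad\text{in }\mathcal W.$$

Replacing $[j-l]$ by $j-l$ changes $b_j$ by $O_P(K^{-2})$ for $|j|\le d$. After this replacement, $|b_j|\le C|\delta|(1+|j|)^{-2}$ for all $j$, and $\sum_jb_j^T\sigma^j\psi=DQ\Delta^H\psi$. By (12), the sum in (15) equals $\langle DQ\Delta^H\psi,\varphi(s)\rangle+\tilde O(K^{-5/8})$. Put $z=z_0+DQ\Delta^H\psi$ in this model.

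In both models we now have $\|z\|=O_P(K^{-1/2})$ and

$$\langle\hat g,f_i\rangle=\langle g+z,f_i^\circ\rangle+\tilde O(K^{-5/8}),\qquad \langle g+z,f_i^\circ\rangle=\tilde O(K^{-1/2}).$$

Multiply by the regression coefficients and collect the rows $z$ into $z_a$. By (c),

$$\langle\hat D_a\circledast y,\hat v\rangle=\langle g_a+z_a,v^\circ\rangle+o_P(K^{-1/2}).$$

By (14) we may replace $v^\circ$ with $v$. For $g_a$ this follows from conditional Gaussianity, and for $z_a$ from the Cauchy–Schwarz inequality.

Since $\dot\Pi_\delta A=-\Pi\dot A_\delta$, up to a remainder of norm $o_P(K^{-1/2})$,

$$z_a=-\dot A_a^H\Omega\dot A_\delta u+\dot A_a^H\Omega\dot\Pi_\delta Qw.$$

Here $u=s-\Lambda\psi=v$ in (W), and $u=s$ in (U). In both cases $u-v$ and $w$ are uncorrelated with $v$ at all lags. The expression is linear in $\delta$, so the ergodic theorem gives

$$\langle\hat D_a\circledast y,\hat v\rangle=K^{-1/2}Z_K(v)_a-(\mathcal J\delta)_a+o_P(K^{-1/2}).$$

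Substitution in (8) proves the stated expansion, and (3) gives its limit.

**(e) Regularity.** Consider an alternative (4). Source values at times $|k|>2K$ contribute $o_P(1)$ in Euclidean norm to the conditional mean of the observations. They may therefore be redrawn from their conditional law under $x$, at a vanishing cost in total variation. Up to a part of vanishing mass, the source law then has a uniformly integrable density $\ell_K(x)$.

The product $\ell_K\mathcal L_K$ is also uniformly integrable, because $\mathrm E[\mathcal L_K\mid x]=1$. It has the form $W_K\exp(T_1+T_2+o_P(1))$, where $W_K$ is a tight function of $(x,\nu)$.

Given $(x,\nu)$, the variables $Z_K(v)$ and $T_1$ are linear in $w$. The variable $T_2$ is a centered quadratic form in $w$ whose operator norm tends to zero. Their joint conditional law therefore converges to a fixed Gaussian law, in which $T_2$ is independent of the others. In particular, they are asymptotically independent of $W_K$.

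Since $v$ is a function of $s$, the limiting covariance of $Z_K(v)_a$ and $T_1$ is

$$\mathrm E\big[v_0^T\big(\dot A_a^H\Omega(\dot A_h\hat x+Q'B^H\psi)\big)_0\big]=(\mathcal Jh)_a.$$

Indeed, in (W) we have $v=\hat x$ and $\Omega Q'B^H=0$. In (U), $v$ is uncorrelated with $\psi$ and with $\hat x-v$. By Le Cam's third lemma [18, Thm. 6.6], applied along subsequences, $\sqrt K(\hat\theta-\theta)\to_d\mathcal N(h,\mathcal J^{-1})$ under the alternative. □

### A.5. Proof of Result 4

The processes $\hat x^{\rm lin}$, $\hat x-\hat x^{\rm lin}$ and $x-\hat x$ are mutually uncorrelated at all lags. Additivity of $\mathcal J$ gives the inequalities and equality conditions in model (W).

In model (U), (6) gives $\mathcal J\le\mathcal J(\hat x)\le\mathcal J_{\rm det}$, so the condition in (ii) is necessary. It is also sufficient, because it implies $\Pi\dot A_h\mathcal E=0$ almost everywhere.

For the last assertion we use Furstenberg's filtering argument [23]. Every stationary coupling of a zero-entropy process with a time-invariant function of an i.i.d. process is independent. Take the conditional copy $(x',\nu')$ of Section A.2. Then each of $x,x'$ is independent of each of $\nu,\nu'$. Since $x-x'=\nu'-\nu$,

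$$\mathrm E|x_0-x_0'|^2=\mathrm E[(x_0-x_0')^T(\nu_0'-\nu_0)]=0.$$

Hence $\hat x=x$. □

### A.6. Proof of Result 5

Each filter $M=\Pi_{\theta'}A$ or $M=\Pi\dot A_h$ in (A3) is analytic and not identically zero. It is therefore nonzero almost everywhere. Since $x$ is scalar and has a spectral density, it lies in the closed linear span of $Mx$. If $x$ is not Gaussian, neither is $Mx$. Then (A3) holds, and Results 2 and 3 apply.

If $x$ is Gaussian, then $\psi=(S_x+\Lambda)^{-1}s$ has the same closed span as $s$, so $v=0$. Fix $h\ne0$. By Result 1, the limiting total variation distance between $P^F_{K,h}$ and $P^F_{K,0}$ can be made arbitrarily small by the choice of $F$. The limit law of a regular estimator would then equal its own translate by $h$, which is impossible. □
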